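# A Short and Tight Analysis of Truthful Mechanisms for Mobile Geo–Location Advertising

Claude

*Autonomous unpublished manuscript*

## Abstract

In mobile geo–location advertising, a user receives ads while moving along a tree of possible paths, and each ad lowers the attention paid to the next ones. Gatti, Rocco, Ceppi and Gerding (2014) gave truthful mechanisms that show at most $m$ ads, run in polynomial time for fixed $m$, and approximate the optimal welfare. We give a short proof of this result that rests on one elementary inequality and one recursion, and uses no external theorem. The ratio they state fails for some continuation probabilities, as a four–node example shows. We obtain the exact worst–case ratio for arbitrary continuation probabilities. It implies the stated ratio whenever that ratio is valid, in particular for constant or non–increasing probabilities. If $m$ ads are allowed on each path, the same proof also removes the loss proportional to the number of paths.

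## 1 Introduction

A platform that sends ads to a moving user must decide where each ad is most relevant, and whether it is worth the attention it takes from later ads. It must also induce the advertisers to report their values truthfully. Gatti et al. (2014) formalised this problem with continuation probabilities $\lambda_1,\lambda_2,\dots$, under which an ad preceded by $c$ others is discounted by $\Lambda_c=\lambda_1\cdots\lambda_c$.

Their main result (their Propositions 1, 2, 4 and 5) is a truthful, individually rational and weakly budget balanced mechanism that shows at most $m$ ads. On a single path with nodes $N$ and ads $A$, they state a ratio of $1-\Lambda_{m-1}$ and an allocation time of $O(|N|^m|A|^3)$. With a set $P_v$ of paths, they state a ratio of $(1-\Lambda_{m-1})/|P_v|$. Their proof cuts off the tail of an optimal plan and bounds it by rescaling it into a second plan. It then calls the Hungarian algorithm on every small set of nodes, and reduces trees to paths by discarding all paths but one.

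Truncation arguments of this kind come from the cascade model of sponsored search (Kempe and Mahdian 2008). For content feeds, which resemble a single path with constant $\lambda_i$, Ieong, Mahdian and Vassilvitskii (2014) give an approximation scheme based on enumeration and flows, and Zhang, Sarpe and Gionis (2025) give greedy algorithms with ratio $1/2$. Jiang, Gao and Cai (2026) obtain ratio $1/2$, truthfully in expectation, in a different model where the user stops at the first click. We know of no simpler proof of the geo–location result than the original one.

However, the rescaling step needs an assumption on the $\lambda_i$ that the model does not make, and **without it the stated ratio is false** (Example 2). We therefore prove a corrected statement, which contains every valid case of the original.

Our idea is to keep the $m$ *most valuable* ads of an optimal plan, rather than its first $m$ ads. The analysis then takes one displayed inequality and uses only the fact that attention never increases. It needs no second plan and no product form for $\Lambda_c$. A direct recursion replaces the Hungarian algorithm. Both steps apply to trees, so the reduction to one path and its factor $1/|P_v|$ become unnecessary.

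The ingredients have precedents. Subtracting a threshold is the usual way to handle the sum of the $m$ largest terms (Ogryczak and Tamir 2003). Our recursion is the one Gatti et al. use for a restricted domain (their Algorithm 2), modified to remember which ads were shown rather than how many. Discarding ads that have enough better alternatives is also standard (see Farina and Gatti 2016). The incentive argument is the Vickrey–Clarke–Groves (VCG) argument over a fixed range (Nisan and Ronen 2000), as in the original paper.

## 2 Problem Statement

We use the model of Gatti et al. (2014).

**User mobility model.** The possible paths $P_v$ start at a common root $n_1$ and form a tree with node set $N$. Node $n$ is reached with probability $\alpha_n$, and $s(n)$ is the set of its children.

**Advertising model.** Each advertiser $a\in A$ has one ad and a private reward $r_a\ge0$ per visit, and reports $\hat r_a\ge0$. A *plan* $\theta$ puts at most one ad on each node and never repeats an ad along a path. The *level* $c(\theta,n)$ of a filled node $n$ is the number of filled nodes strictly above it.

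**User attention model.** The qualities $q_{a,n}\in[0,1]$ and the probabilities $\lambda_i\in[0,1]$ are public. Let $\Lambda_0=1$ and $\Lambda_c=\lambda_1\cdots\lambda_c$, so that $\Lambda_0\ge\Lambda_1\ge\dots\ge0$. Advertiser $a$ is visited with probability
$$VTR_a(\theta)=\sum_{n:\,\theta(n)=a}\alpha_n\,\Lambda_{c(\theta,n)}\,q_{a,n}.$$
Call $w_{a,n}=\alpha_nq_{a,n}\hat r_a$ the *weight* of $a$ at $n$. The reported social welfare is
$$SW(\theta)=\sum_{a\in A}VTR_a(\theta)\,\hat r_a=\sum_{n\text{ filled}}\Lambda_{c(\theta,n)}\,w_{\theta(n),n},$$
and $OPT$ is its maximum over all plans.

**Mechanism design problem.** A mechanism chooses a plan $\theta$ and transfers $t_a$, giving $a$ the utility $VTR_a(\theta)r_a-t_a$. We require that truthful reporting is a dominant strategy (DSIC), that it gives non–negative utility (IR), and that the transfers have a non–negative sum (WBB).

Let $h$ be the smaller of $|A|$ and the number of nodes on a longest path. No path can carry more than $h$ ads. Let $\Theta_m$ be the set of plans with at most $m$ ads on each path, and let $f_m$ return a plan maximising $SW$ over $\Theta_m$. On a single path, $f_m$ is the allocation function $f_A$ of Gatti et al. For $m\ge h$ it is their efficient allocation function, so we take $1\le m\le h$. Write
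$$L_k=\Lambda_0+\dots+\Lambda_{k-1}.$$
Running times count arithmetic operations and table accesses.

**Theorem 1.** *For arbitrary $\lambda_i\in[0,1]$, every tree of paths, and $1\le m\le h$:*

1. *$f_m$ obtains welfare at least $(L_m/L_h)\,OPT$. For every choice of $\lambda$, $m$ and $h$, some single–path instance attains this ratio.*
2. *$f_m$ can be computed in time $O(|N|^m|A|^2)$ on a single path, and in time $O(|N||A|^m)$ on any tree.*
3. *With VCG transfers, which take $|A|$ further evaluations of $f_m$, the mechanism is DSIC, IR and WBB.*

Section 3 treats a single path and derives the published ratio. Section 4 treats trees.

## 3 Single–Path Case

### 3.1 Approximate Mechanism

The welfare guarantee comes from the following inequality.

**Proposition 1.** *Let $x_0,\dots,x_{h-1}\ge0$, and let $c_0<\dots<c_{m-1}$ be the positions of the $m$ largest terms, with ties broken arbitrarily. Then*
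$$\sum_{i<m}\Lambda_i\,x_{c_i}\ \ge\ \frac{L_m}{L_h}\sum_{c<h}\Lambda_c\,x_c .$$

*Proof.* Call the left sum $K$ and the right sum $W$. Let $\tau=\min_i x_{c_i}$, so that $\tau\le K/L_m$. The difference $x_c-\tau$ is non–negative at the chosen positions and non–positive elsewhere. Also $\Lambda_{c_i}\le\Lambda_i$, because $c_i\ge i$. Hence
$$W-\tau L_h=\sum_{c<h}\Lambda_c(x_c-\tau)\ \le\ \sum_{i<m}\Lambda_i(x_{c_i}-\tau)=K-\tau L_m .$$
Thus $W\le K+\tau(L_h-L_m)\le K L_h/L_m$. ∎

Let $x_c$ be the weight of the ad at level $c$ of an optimal plan, or $0$ if there is none. Then $W=OPT$, and $K$ is the welfare left after erasing the ads outside the chosen positions. The remaining plan lies in $\Theta_m$, so $f_m$ obtains at least $(L_m/L_h)\,OPT$. This ratio is exact.

**Example 1.** Take a path with $h$ nodes, $h$ ads, and all weights equal to $1$. Every plan with $k$ ads has welfare $L_k$. Hence $f_m$ obtains $L_m$, while $OPT=L_h$.

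**Allocation function algorithm.** Let $\Pi(n,S)$ be the largest welfare that a plan in $\Theta_m$ can collect at $n$ and below, when $S$ is the set of ads shown above $n$. It is $0$ if $|S|=m$. Otherwise, $n$ either stays empty or receives a new ad at level $|S|$, so
$$\Pi(n,S)=\max\Big\{\sum_{n'\in s(n)}\Pi(n',S),\ \ \max_{a\notin S}\Big[\Lambda_{|S|}w_{a,n}+\sum_{n'\in s(n)}\Pi(n',S\cup\{a\})\Big]\Big\}.\tag{1}$$
The maximising choices, followed from $\Pi(n_1,\emptyset)$, give $f_m$.

**Proposition 2.** *On a single path, $f_m$ can be computed in time $O(|N|^m|A|^2)$.*

*Proof.* In (1) it suffices to try the $m-|S|$ ads outside $S$ that are heaviest at $n$. Indeed, if $n$ is filled, fewer than $m-|S|$ ads follow it. So one of these candidates is unused below $n$ and can replace a non–candidate without loss.

Run the recursion with this restriction. A call with $|S|=k-1<m$ is determined by $k$ nodes (the filled ones and the current one) and by the candidates chosen at the filled ones. The number of these calls is therefore at most
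$$\sum_{k=1}^m\binom{|N|}{k}\frac{m!}{(m-k)!}\le\sum_{k=1}^m\binom mk|N|^k\le(|N|+1)^m\le e\,|N|^m,$$
since $m\le|N|$. Each call finds its candidates in time $O(m|A|)\le O(|A|^2)$, which also covers its trivial subcalls with $|S|=m$. ∎

**Economic mechanism.** Let $SW_{-a}$ be the welfare with $\hat r_a$ replaced by $0$. The next statement holds on any tree.

**Proposition 3.** *Let $\theta$ maximise $SW$ over a set $\Theta'$ of plans that does not depend on the reports. Let $H_a=\max_{\theta'\in\Theta'}SW_{-a}(\theta')$ and $t_a=H_a-SW_{-a}(\theta)$. This mechanism is DSIC, IR and WBB.*

*Proof.* By definition $t_a\ge0$, which gives WBB. The utility of $a$ is
$$VTR_a(\theta)\,r_a+SW_{-a}(\theta)-H_a,$$
and the report of $a$ affects it only through $\theta$. A truthful report makes the mechanism maximise exactly this expression over $\Theta'$, which gives DSIC. The expression is non–negative at a plan attaining $H_a$, which gives IR. ∎

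For $\Theta'=\Theta_m$, each $H_a$ takes one evaluation of $f_m$. This proves part 3 of Theorem 1.

### 3.2 The Published Ratio

Suppose that, for some $\delta\ge0$,
$$\Lambda_{m+j}\le\delta\,\Lambda_j\qquad\text{for all }0\le j<h-m.\tag{2}$$
Summing over $j$ gives $L_h-L_m\le\delta L_h$, that is,
$$L_m/L_h\ \ge\ 1-\delta .$$
Since $\Lambda_{m+j}=\Lambda_j\,\lambda_{j+1}\cdots\lambda_{j+m}$, we obtain two useful cases.

- If the $\lambda_i$ are constant or non–increasing, the ratio is at least $1-\Lambda_m$. This is at least the published ratio $1-\Lambda_{m-1}$.
- If every $\lambda_i$ is at most $\lambda$, the ratio is at least $1-\lambda^m$.

The rescaling step of Gatti et al. amounts to asserting (2) with $\delta=\Lambda_{m-1}$. For general $\lambda_i$, both this step and its conclusion can fail.

**Example 2.** In Example 1, let $h=4$, $m=2$, $\lambda_1=0.1$ and $\lambda_2=\lambda_3=0.9$. The published ratio is $0.9$. However, $f_2$ obtains $1.1$ and $OPT=1+0.1+0.09+0.081=1.271$, so the true ratio is below $0.87$.

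By Example 1, the published ratio can hold on all instances with given $\lambda$, $m$ and $h$ only if $L_m/L_h\ge1-\Lambda_{m-1}$. In that case it follows from Proposition 1. We have therefore proved it for exactly those parameters for which it is true.

## 4 Multi–Path Case

### 4.1 Approximate Mechanism

On a tree we keep whole levels instead of individual ads.

**Proposition 4.** *On any tree, $f_m$ obtains at least $(L_m/L_h)\,OPT$ and can be computed in time $O(|N||A|^m)$.*

*Proof.* Let $x_c$ be the total weight of the ads at level $c$ of an optimal plan, so that $OPT=\sum_{c<h}\Lambda_cx_c$. Keep the $m$ heaviest levels $c_0<\dots<c_{m-1}$ and erase the others. An ad at level $c_i$ had exactly one ad of each smaller level above it, so its new level is $i$. The new plan thus lies in $\Theta_m$ and has welfare $\sum_{i<m}\Lambda_ix_{c_i}$. Proposition 1 gives the ratio.

Recursion (1), with all $a\notin S$ allowed, remains valid because the subtrees of different children do not interact once the ads above them are fixed. Tabulate it from the leaves upwards. There are at most $1+|A|^{m-1}$ sets $S$ with $|S|<m$, and each costs $O\big(|A|\sum_n(1+|s(n)|)\big)=O(|A||N|)$. ∎

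This completes the proof of Theorem 1.

### 4.2 The Published Ratio

Theorem 1 does not lose the factor $1/|P_v|$. For completeness, we also analyse the original allocation function $f_{AM}$, which maximises $SW$ over the plans of $\Theta_m$ whose ads all lie on one path. It is computed by running (1) once per path, and Proposition 3 applies to it.

Erasing all ads outside a path does not change the levels of the ads on it. Since the paths cover the tree, the restriction of an optimal plan to some path has welfare at least $OPT/|P_v|$. By Proposition 1, $f_{AM}$ has ratio at least
$$\frac{L_m}{|P_v|\,L_h}.$$
This ratio is also exact. Take $h$ ads of reward $1$ and $|P_v|$ equally likely branches of $h$ nodes below the root, with quality $0$ at the root and $1$ elsewhere. Then $OPT=L_h$, while $f_{AM}$ obtains $L_m/|P_v|$.

Hence the published ratio $(1-\Lambda_{m-1})/|P_v|$ is valid for $f_{AM}$ exactly when $L_m/L_h\ge1-\Lambda_{m-1}$, as on a single path.

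## 5 Conclusions and Future Works

Keeping the $m$ heaviest levels of an optimal plan shows that a cap of $m$ ads per path preserves a fraction $L_m/L_h$ of the welfare, and no more in the worst case. This proves the guarantees of Gatti et al. for all parameters for which they hold, and corrects them for the others. When all $\lambda_i$ are at most a fixed $\lambda<1$, choosing $m$ with $\lambda^m\le\varepsilon$ gives a truthful polynomial–time approximation scheme on arbitrary trees. We leave open whether such a scheme exists when the $\lambda_i$ may approach $1$.

## References

Farina, G., and Gatti, N. 2016. Ad auctions and cascade model: GSP inefficiency and algorithms. In *AAAI*. arXiv:1511.07397.

Gatti, N.; Rocco, M.; Ceppi, S.; and Gerding, E. H. 2014. Mechanism design for mobile geo–location advertising. In *AAAI*. arXiv:1404.4106. Numbered statements refer to the arXiv version.

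Ieong, S.; Mahdian, M.; and Vassilvitskii, S. 2014. Advertising in a stream. In *WWW*.

Jiang, T.; Gao, M.; and Cai, S. 2026. A truthful-in-expectation 2-approximation for pair-specific cascade auctions in AI-generated content. arXiv:2610.34236.

Kempe, D., and Mahdian, M. 2008. A cascade model for externalities in sponsored search. In *WINE*, 585–596.

Nisan, N., and Ronen, A. 2000. Computationally feasible VCG mechanisms. In *ACM EC*, 242–252.

Ogryczak, W., and Tamir, A. 2003. Minimizing the sum of the $k$ largest functions in linear time. *Information Processing Letters* 85(3):117–122.

Zhang, G.; Sarpe, I.; and Gionis, A. 2025. Efficient and practical approximation algorithms for advertising in content feeds. In *WWW*. arXiv:2502.02115.
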